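# A short proof that stationary points of a merit function solve a feasible row sufficient General Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns a General Linear Complementarity Problem (GLCP) whose side constraints do not involve the complementary variables. Fernandes, Friedlander, Guedes and Júdice associated with it a smooth merit function with two exponents g, h ≥ 1, not both equal to one. They proved that every stationary point of this function on the nonnegative orthant solves the GLCP, provided the problem is feasible and its matrix is row sufficient.

We give a shorter proof of this theorem in its full generality. It compares the signs of two partial derivatives and then differentiates along one segment. No multipliers, product identity or auxiliary quadratic program are needed.

**Keywords:** Linear complementarity problems, row sufficient matrices, merit functions, box constrained optimization.

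## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $N\in\mathbb R^{n\times l}$, $S\in\mathbb R^{m\times l}$, $q\in\mathbb R^n$ and $p\in\mathbb R^m$ be given. The General Linear Complementarity Problem (GLCP) studied here asks for a point $x=(z,y,w,v)$ with

$$w=q+Mz+Ny,\qquad v=p+Sy,\qquad x\ge 0, \tag{1}$$

$$z^Tw=0. \tag{2}$$

Without $y$ and $v$ this is the Linear Complementarity Problem (LCP). The matrix $M$ is Row Sufficient (RS) if, for every $a\in\mathbb R^n$,

$$a_k(M^Ta)_k\le 0\ \text{ for all }k\quad\Longrightarrow\quad a_k(M^Ta)_k=0\ \text{ for all }k. \tag{3}$$

This class contains the positive semi-definite matrices. It was introduced by Cottle, Pang and Venkateswaran [3], who showed that for an RS matrix the stationary points of the usual quadratic program of the LCP are solutions. Júdice and Vicente [8] carried this property over to the GLCP.

Reformulations with only bounds on the variables were studied by Friedlander, Martínez and Santos [7] and by Moré [9]. Fernandes, Friedlander, Guedes and Júdice [6] brought the merit functions of these two papers into one family for the GLCP. They proved that its stationary points are solutions when (1) is consistent and $M$ is RS. Related results are in [2, 10] for the extended LCP and in [1] for the natural merit function.

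Our purpose is to simplify the proof in [6], which is the only proof of that theorem in its full generality known to us. We keep its order, first complementarity and then feasibility, and we apply (3) to the same residual vector. The argument for each of the two stages is replaced by a more direct one.

The tools are familiar. Sign comparisons between two partial derivatives are used for the Fischer–Burmeister merit function and $P_0$ matrices in [4, 5], and sign patterns of the residual appear in the regularity condition of [9]. Our last step is the usual first-order argument for a convex function. None of these results is invoked in the proof.

Section 2 contains the theorem, its proof and a comparison with [6]. Section 3 applies the same argument to other merit functions, and Section 4 gives some conclusions.

## 2 The GLCP and stationary points of the merit function

Denote by $\mathcal K$ the set of points satisfying (1). Fix real numbers $g,h\ge1$, not both equal to one. The nonlinear program of [6] is

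$$\text{(NLP)}\qquad \text{Minimize }\ f(x)=Q(x)+\Big(\sum_{i=1}^n (z_iw_i)^g\Big)^h\quad\text{subject to }\ x\ge0,$$

where, in the Euclidean norm,

$$Q(x)=\|w-q-Mz-Ny\|^2+\|v-p-Sy\|^2 .$$

A point $x\ge0$ is *stationary* if

$$\nabla f(x)^T(x'-x)\ge0\quad\text{for all }x'\ge0. \tag{4}$$

Equivalently, every partial derivative of $f$ at $x$ is nonnegative, and it is zero if its variable is positive.

Put $a=\nabla_wQ=2(w-q-Mz-Ny)$ and $b=\nabla_zQ=-M^Ta$. The chain rule gives

$$\frac{\partial f}{\partial w_k}=a_k+c_kz_k,\qquad \frac{\partial f}{\partial z_k}=b_k+c_kw_k, \tag{5}$$

where $c_k=gh\,\big(\sum_i(z_iw_i)^g\big)^{h-1}(z_kw_k)^{g-1}\ge0$, with $0^0=1$. Note that $c_k>0$ if $z_kw_k>0$. Also $c=0$ if $z^Tw=0$, because $g>1$ or $h>1$.

**Theorem 1** ([6]) *Suppose that $\mathcal K\neq\emptyset$ and that $M$ is RS. Then every stationary point of NLP satisfies (1) and (2).*

**Proof:** Let $x$ be stationary. By (5),

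$$a_k>0\ \Longrightarrow\ \frac{\partial f}{\partial w_k}>0\ \Longrightarrow\ w_k=0\ \Longrightarrow\ b_k=\frac{\partial f}{\partial z_k}\ge0 ,$$

and symmetrically $b_k>0$ implies $a_k\ge0$. Thus $a_kb_k\ge0$ for all $k$. As $b=-M^Ta$, row sufficiency gives $a_kb_k=0$ for all $k$. If $z_kw_k>0$ for some $k$, both derivatives in (5) would vanish, making $a_k$ and $b_k$ both negative. Hence $z^Tw=0$.

It follows that $c=0$, so $\nabla f(x)=\nabla Q(x)$. Take $x'\in\mathcal K$. The two residuals in $Q$ are affine and vanish at $x'$, so $Q(x+t(x'-x))=(1-t)^2Q(x)$. Differentiating at $t=0$ and using (4),

$$0\le\nabla f(x)^T(x'-x)=-2Q(x).$$

Hence $Q(x)=0$, that is, $x\in\mathcal K$. $\square$

For comparison, the proof in [6] starts from the full Karush–Kuhn–Tucker system, with four vectors of multipliers. It solves two of the equations for the residual and its image under $M^T$, and multiplies them to obtain an identity involving the multipliers and $(z_kw_k)^{2g-1}$. This identity is used once to verify the premise of (3) and again to obtain complementarity. The system is then rewritten and identified with the sufficient optimality conditions of a convex quadratic program.

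Above, one chain of implications replaces the multipliers and the identity. It rests on the fact that the penalty does not depend on $z_k$ when $w_k=0$. One directional derivative replaces the second system and the quadratic program, and the derivatives with respect to $y$ and $v$ are never written down.

Each hypothesis is used once, and none can simply be omitted. Feasibility is clearly necessary. For the other two, take $n=1$ with no variables $y$ and $v$.

i) Let $g=h=1$, $M=0$ and $q=1$. Then $M$ is RS, and $(z,w)=(2,0)$ is stationary but violates (1).

ii) Let $g,h$ be any admissible exponents, $M=-1$ and $q=2+gh/2$. Then $M$ is not RS, and $(z,w)=(1,1)$ is stationary but violates (2).

In both examples $\mathcal K\ne\emptyset$.

## 3 Application to other merit functions

The proof uses little about the form of $f$. To record this, let $Y\subseteq\mathbb R^l$ be convex and let $L:\mathbb R^n\times\mathbb R^l\to\mathbb R$ be convex and continuously differentiable. Let $\Phi:\mathbb R^n_+\to\mathbb R$ be continuously differentiable, with

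$$\Phi(0)=0,\qquad \nabla\Phi(0)=0,\qquad \nabla\Phi(t)\ge0\ \text{ for all }t\ge 0,\qquad \frac{\partial\Phi}{\partial t_k}(t)>0\ \text{ if }t_k>0. \tag{6}$$

On $X=\mathbb R^n_+\times\mathbb R^n_+\times Y$ consider

$$F(z,w,y)=L(w-Mz,\,y)+\Phi(z_1w_1,\dots,z_nw_n).$$

Stationarity is defined as in (4), with $x'$ ranging over $X$.

**Theorem 2** *Let $Y$, $L$ and $\Phi$ be as above and let $M$ be RS. Then every stationary point of $F$ on $X$ satisfies $z^Tw=0$, and it is a global minimizer on $X$ of both $L(w-Mz,y)$ and $F$.*

**Proof:** Let $x=(z,w,y)$ be stationary and write $Q(x)=L(w-Mz,y)$. Put $a=\nabla_wQ$, $b=\nabla_zQ=-M^Ta$ and $c=\nabla\Phi(z_1w_1,\dots,z_nw_n)$. Then (5) holds for $F$, and the first paragraph of the proof of Theorem 1 gives $z^Tw=0$. By (6), $F(x)=Q(x)$ and $\nabla F(x)=\nabla Q(x)$. Also $\Phi\ge0$, since $\Phi$ is nondecreasing in each variable and $\Phi(0)=0$. As $Q$ is convex, every $x'\in X$ satisfies

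$$F(x')\ge Q(x')\ge Q(x)+\nabla Q(x)^T(x'-x)\ge Q(x)=F(x).\qquad\square$$

NLP is the case in which $(y,v)$ takes the place of $y$, the set $Y$ is an orthant, $L$ is the sum of squared residuals and $\Phi(t)=(\sum_i t_i^g)^h$. Reformulations with general penalty terms have been considered before, for instance in [10]. Theorem 2 is included only to show which properties the argument needs.

## 4 Conclusions

We have given a self-contained proof, in two short paragraphs, of the theorem of [6] for a feasible GLCP (1)–(2) with an RS matrix and all exponents $g,h\ge1$ that are not both one. At a stationary point, the derivatives of the residual term with respect to two complementary variables never have opposite signs, and they are both negative when both variables are positive. Row sufficiency excludes this last case. The gradient of the penalty then vanishes, and any remaining residual could be reduced by moving towards a feasible point.
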